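# One-parameter Lipschitz semigroups of pseudocontractions on closed convex sets in Hilbert space are nonexpansive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a strongly continuous one-parameter semigroup of κ-strict pseudocontractions (with κ < 1 fixed) on a closed convex subset of a Hilbert space is nonexpansive. The same holds for pseudocontractions whose Lipschitz constants are bounded for small times. More generally, for strongly continuous semigroups on such sets with this Lipschitz bound, a one-sided estimate with constant $1+\sigma t+o(t)$ implies the Lipschitz estimate with constant $e^{\sigma t}$. No generator is assumed to exist. Examples show that the first assertion fails on nonconvex sets, for evolution families, and in discrete time.

**MSC:** 47H20; 47H09; 47H05

**Keywords:** strict pseudocontraction; pseudocontractive semigroup; nonexpansive semigroup; maximal monotone operator; averaging lemma

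## 1 Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is a closed convex set with more than one point. For $T:K\to K$, put
$$W(T)=\sup_{x\ne y}\frac{\langle Tx-Ty,x-y\rangle}{\|x-y\|^2}.$$
The mapping $T$ is a *pseudocontraction* if $W(T)\le1$. It is a *κ-strict pseudocontraction*, where $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\qquad x,y\in K.\tag{1.1}$$
These classes go back to Browder and Petryshyn [3]. The case $\kappa=0$ gives the nonexpansive mappings. Every κ-strict pseudocontraction is a pseudocontraction and is $\frac{1+\kappa}{1-\kappa}$-Lipschitz [17].

We call a family $\mathcal S=\{T(t):t\ge0\}$ of self-mappings of $K$ a *Lipschitz semigroup* (cf. [13]) if

- (S1) $T(0)=I$ and $T(s+t)=T(s)T(t)$ for all $s,t\ge0$;
- (S2) $t\mapsto T(t)x$ is continuous for each $x\in K$;
- (S3) for some $L\ge1$, the mapping $T(t)$ is $L$-Lipschitz for all sufficiently small $t$.

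Its set of common fixed points is denoted by $F(\mathcal S)$.

In 1969, Kōmura [14] and Crandall and Pazy [7] showed that the nonexpansive semigroups on $K$ are exactly those generated by maximal monotone operators whose domain has closure $K$. In 2007, Chidume and Zegeye [5] and Li and Huang [15] obtained convergence theorems for semigroups of pseudocontractions in Banach spaces. This class has since been studied as a generalization of the nonexpansive one; see, for example, [12, 18, 20].

In 2012, Cholamjiak [6] gave a viscosity method that treats three objects at once: a nonexpansive semigroup, a maximal monotone operator, and a strict pseudocontraction. For one-parameter semigroups, the generation theorem identifies the first object with the second. The third enters only as a single mapping. This suggests a question which, to our knowledge, has not been considered.

> *Is there a strongly continuous one-parameter semigroup of κ-strict pseudocontractions on $K$ that is not nonexpansive?*

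For linear semigroups the answer is no, by the Lumer–Phillips argument [16] of differentiating at $t=0$ on the dense domain of the generator. In the nonlinear case no such domain is available. Kōmura's theorem assumes the nonexpansiveness that we want to prove, and Elin's differentiability theorem [8] requires the local Lipschitz constants of $T(t)-I$ to tend to zero.

Summing (1.1) along two orbits does not settle the matter either. It leaves the quadratic variation of their difference as an error, and this need not vanish. In fact, the answer is yes on a nonconvex curve, and also for linear nonautonomous evolutions (Examples 3.5 and 3.6). Gürbüz [10] gives a planar semigroup that is not nonexpansive and satisfies the pseudocontractive inequality against its fixed point.

In this work we show that the answer on convex sets is no. For every Lipschitz semigroup on $K$ and every $\sigma\in\mathbb R$, we prove that
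$$\limsup_{t\downarrow0}\frac{W(T(t))-1}{t}\le\sigma\quad\Longleftrightarrow\quad T(t)\text{ is }e^{\sigma t}\text{-Lipschitz for all }t\ge0 .$$
This is a nonlinear Lumer–Phillips theorem with no hypothesis on a generator. With $\sigma=0$, it shows that in Hilbert space the Lipschitz semigroups of pseudocontractions are precisely the nonexpansive semigroups, so the generation theorem extends to them.

The main step is to find, near any given point, a point $y$ with $\|y-T(t)y\|=O(t)$. For nonexpansive semigroups, such an estimate underlies Kato's proof [11] of Kōmura's theorem. Here we first construct approximate common fixed points of two mappings $T(k)$ and $T(l)$, and then average over $(k,l)$ to reach all small times.

Several ingredients are borrowed. Lemma 2.2 is a form of Minty's argument and of the Brøndsted–Rockafellar property of enlargements [4]. Lemma 2.6 adapts the velocity averaging lemma of Golse, Lions, Perthame and Sentis [9]. The averaging of approximate solutions was suggested by the dimension-free Helly theorem [1]. Suzuki [19] showed that two incommensurable times determine the exact common fixed points of a semigroup.

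## 2 Preliminaries and lemmas

Fix a Lipschitz semigroup $\mathcal S$ on $K$, with $L$ as in (S3), and write
$$A_h=I-T(h),\qquad \omega_\tau(z)=\max_{0\le s\le\tau}\|A_sz\|,\qquad D=60L^4 .$$
Call $\tau>0$ *admissible* if, for every $h\in[0,\tau]$, the mapping $T(h)$ is $L$-Lipschitz and
$$\langle A_hy-A_hz,y-z\rangle\ge-\frac h\tau\|y-z\|^2,\qquad y,z\in K.\tag{2.1}$$
Every positive number smaller than an admissible one is admissible. If $\tau$ is admissible and $h,s\in[0,\tau]$, then $A_h$ is $2L$-Lipschitz, and (S1) gives
$$\|A_hT(s)z\|\le L\|A_hz\|,\qquad \|A_{s+h}z\|\le\|A_sz\|+L\|A_hz\|.\tag{2.2}$$

In Lemmas 2.1–2.4 we fix an admissible $\tau$, a point $x\in K$ with $\omega_\tau(x)\le1$, and a number $R\ge1$. Let
$$m(z)=\frac1\tau\int_0^\tau T(s)z\,ds\in K .$$
For $z\in K$ and $s\in[0,\tau]$ we have
$$\|T(s)z-x\|,\ \|m(z)-x\|\le L\|z-x\|+1,\qquad \|A_sz\|\le2L\|z-x\|+1.\tag{2.3}$$

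**Lemma 2.1** *Let $0<h\le\tau$, $v\in K$ and $0\le\lambda\le\tau/(2h)$. Put $\theta=\frac12(1+2L\lambda)^{-2}$ and*
$$\Phi y=(1-\theta-\theta\lambda)y+\theta v+\theta\lambda T(h)y .$$
*Then $\Phi y$ is a convex combination of $y$, $v$ and $T(h)y$, and $\Phi$ is a contraction of $K$ with constant $q=(1-\theta/2)^{1/2}$. Its fixed point $J^h_\lambda v$ solves $y+\lambda A_hy=v$ and depends continuously on $\lambda$.*

*Proof* We have $\theta(1+\lambda)\le1$ and $\Phi y=y-\theta(y+\lambda A_hy-v)$. The operator $I+\lambda A_h$ is $\frac12$-strongly monotone by (2.1), and it is $(1+2L\lambda)$-Lipschitz. Hence
$$\|\Phi y-\Phi z\|^2\le\big(1-\theta+\theta^2(1+2L\lambda)^2\big)\|y-z\|^2=q^2\|y-z\|^2 .$$
Strong monotonicity also gives $\|J^h_\lambda v-J^h_\mu v\|\le2|\lambda-\mu|\,\|A_hJ^h_\mu v\|$. □

Put $B=\{y\in K:\|y-x\|\le R\}$. For $0<h\le\tau$, define
$$G_h(v)=\sup_{y\in B}\langle A_hy,v-y\rangle,\qquad \zeta_h=14L^2R^2\,\frac h\tau .$$
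The function $G_h$ is convex and continuous. It will serve as a convex substitute for the residual $\|A_hv\|$.

**Lemma 2.2** *Let $0<h\le\tau$ and $z\in B$. Then:*

(i) $G_h(z)\le2R\|A_hz\|+\zeta_h$;

(ii) $G_h(m(z))\le\frac12L^2\|A_hz\|^2+\zeta_h$;

(iii) *if $v\in K$, $r>0$, $\|v-x\|+r\le R$ and $E\ge\max\{G_h(v),\zeta_h\}$, then $\lambda=r^2/E$ is allowed in Lemma 2.1, and $y=J^h_\lambda v$ satisfies $\|y-v\|\le r$ and $\|A_hy\|\le E/r$.*

*Proof* Part (i) follows at once from (2.1).

For (ii), take $y\in B$ and put $z_s=T(s)z$ and $\varphi(s)=\|z_s-y\|^2$. By (2.3), $\varphi\le9L^2R^2$ on $[0,\tau]$. For $s\in[0,\tau]$, (2.1) gives
$$\langle A_hy,z_s-y\rangle\le\langle z_s-z_{s+h},z_s-y\rangle+\frac h\tau\varphi(s)
=\frac12\big(\varphi(s)-\varphi(s+h)+\|A_hz_s\|^2\big)+\frac h\tau\varphi(s).$$
Now average over $s\in[0,\tau]$, using (2.2) and $\int_0^\tau(\varphi(s)-\varphi(s+h))\,ds\le\int_0^h\varphi(s)\,ds$.

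For (iii), note that $\lambda\le R^2/\zeta_h\le\tau/(2h)$. Suppose that $\|J^h_\lambda v-v\|>r$. Since $J_0^hv=v$, there is $\mu\in(0,\lambda)$ such that $y'=J^h_\mu v$ satisfies $\|y'-v\|=r$. Then $y'\in B$ and
$$G_h(v)\ge\langle A_hy',v-y'\rangle=r^2/\mu>E,$$
a contradiction. Thus $\|y-v\|\le r$, and $\|A_hy\|=\|v-y\|/\lambda\le E/r$. □

The next lemma squares a residual, up to the error $\zeta_h$, while enlarging the distance from $x$ by only a fixed factor.

**Lemma 2.3** *Let $\rho\ge1$, $D\rho\le R$ and $0<h\le\tau$. If $z\in K$ and $\|z-x\|\le\rho$, there is $z'\in K$ with*
$$\|z'-x\|\le D\rho,\qquad \|A_hz'\|\le\tfrac12\|A_hz\|^2+\zeta_h .$$

*Proof* Apply Lemma 2.2(iii) with $v=m(z)$, $r=L^2$ and $E=\frac12L^2\|A_hz\|^2+\zeta_h$. This is permitted by Lemma 2.2(ii) and the inequality $\|m(z)-x\|+r\le L\rho+1+L^2\le D\rho$. □

We also need to reduce one residual while keeping control of another.

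**Lemma 2.4** *There is $c\ge1$, depending only on $L$, with the following property. Let $\rho\ge1$, $D\rho\le R$, $k,l\in(0,\tau]$, $0<\alpha\le1$ and $0<\beta\le3L\rho$. Suppose that $\zeta_k\le\alpha$ and $\zeta_l\le\beta^2$, and that $z\in K$ satisfies*
$$\|z-x\|\le\rho,\qquad\|A_kz\|\le\alpha,\qquad\|A_lz\|\le\beta .$$
*Then there is $z'\in K$ with*
$$\|z'-x\|\le D\rho,\qquad\|A_kz'\|\le(cR/\beta)^c\alpha,\qquad\|A_lz'\|\le\beta/2 .$$

*Proof* Put $v=m(z)$. By (2.3) and Lemma 2.2(ii),
$$\|v-x\|\le2L\rho,\qquad G_k(v)\le2L^2\alpha,\qquad G_l(v)\le2L^2\beta^2 .$$
Apply Lemma 2.2(iii) with $h=l$, $r=8L^2\beta$ and $E=2L^2\beta^2$, so that $\lambda=32L^2$. The point $y=J^l_\lambda v$ satisfies
$$\|y-v\|\le8L^2\beta,\qquad\|y-x\|\le26L^3\rho,\qquad\|A_ly\|\le\beta/4 .$$
Let $\Phi$ be the contraction of Lemma 2.1 whose fixed point is $y$. Its constant $q$ depends only on $L$. We approximate $y$ by iterating $\Phi$, correcting the $k$-residual before each step.

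Set
$$\delta=\frac{(1-q)\beta}{16L},\qquad E_i=2L^2\alpha\Big(\frac{3LR}\delta\Big)^i .$$
Note that $\delta\le R$ and $E_i\ge\zeta_k$. Starting from $v_0=v$, we construct $v_i\in K$ with
$$\|v_i-y\|\le8L^2\beta q^i+\frac{q\delta}{1-q},\qquad G_k(v_i)\le E_i.\tag{2.4}$$
Given $v_i$, we have $\|v_i-x\|+\delta\le26L^3\rho+9L^2\beta\le53L^3\rho$. Lemma 2.2(iii), with $h=k$, $r=\delta$ and $E=E_i$, therefore gives $w_i\in K$ such that
$$\|w_i-x\|\le53L^3\rho,\qquad\|w_i-y\|\le8L^2\beta q^i+\frac\beta{16L},\qquad\|A_kw_i\|\le\frac{E_i}\delta.\tag{2.5}$$
By (2.3), both $w_i$ and $T(l)w_i$ lie in $B$. By (2.2) and Lemma 2.2(i), the value of $G_k$ at each of them is at most
$$2LRE_i/\delta+\zeta_k\le E_{i+1}.$$
Also $G_k(v)\le E_{i+1}$. Since $G_k$ is convex and $\Phi$ is a $q$-contraction fixing $y$, the point $v_{i+1}=\Phi w_i$ satisfies (2.4) with $i+1$ in place of $i$.

Let $i$ be the least integer with $8L^2q^i\le1/(16L)$; it depends only on $L$. Take $z'=w_i$. By (2.5), $\|z'-y\|\le\beta/(8L)$, and so $\|A_lz'\|\le\beta/2$. Finally,
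$$\|A_kz'\|\le E_{i+1}\le(cR/\beta)^c\alpha,\qquad\text{where } c=\max\{i+1,\ 96L^4/(1-q)\}.\qquad\square$$

Combining the last two lemmas gives approximate common fixed points for two times. What matters is that $N$ can be taken large compared with $R^2$.

**Lemma 2.5** *Let $0<\varepsilon<1$. There are $R\ge D$, an integer $N\ge R^2/\varepsilon^2$, and $\eta_0>0$ with $14L^2R^2\eta_0\le\varepsilon^2$, all depending only on $L$ and $\varepsilon$, such that the following holds. If $\tau$ is admissible, $x\in K$, $\omega_\tau(x)\le1$ and $k,l\in(0,\eta_0\tau]$, then some $p\in K$ satisfies*
$$\|p-x\|\le R/D,\qquad\|A_kp\|\le\varepsilon/N,\qquad\|A_lp\|\le\varepsilon .$$

*Proof* For an integer $n\ge1$, let $\nu$ be the least integer with $2^{-\nu}3LD^n\le\varepsilon$. Put
$$R=D^{n+\nu+1},\qquad N=\lceil R^2/\varepsilon^2\rceil,\qquad\alpha_i=(cR/\varepsilon)^{ci}\,(3/4)^{2^{n-1}}\quad(0\le i\le\nu).$$
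As $n\to\infty$, the numbers $\nu$, $\log R$ and $\log N$ are $O(n)$. Hence
$$\log(N\alpha_\nu)=O(n^2)-2^{n-1}\log(4/3)\to-\infty .$$
Fix $n$ with $\alpha_\nu\le\varepsilon/N$, and define $\eta_0$ by $14L^2R^2\eta_0=\alpha_0^2/4$. Then $\zeta_k,\zeta_l\le\alpha_0^2/4\le\varepsilon^2$.

Starting at $z_0=x$, apply Lemma 2.3 $n$ times with $h=k$. By induction,
$$\|z_i-x\|\le D^i,\qquad\|A_kz_i\|\le(3/4)^{2^{i-1}}\qquad(1\le i\le n).$$
Thus $\|A_kz_n\|\le\alpha_0$, while $\|A_lz_n\|\le3LD^n$ by (2.3).

Now apply Lemma 2.4 successively for $i=0,\dots,\nu-1$, with $\rho=D^{n+i}$, $\alpha=\alpha_i$ and $\beta=2^{-i}3LD^n$. At each step $\beta>\varepsilon$, so $(cR/\beta)^c\alpha_i\le\alpha_{i+1}$. The last point obtained is the required $p$. □

**Lemma 2.6** *Let $f\in L^2([0,1]\times\mathbb R;H)$, let $N\ge1$ be an integer, and put*
$$\bar f(g)=\frac1N\sum_{j=0}^{N-1}\int_0^1f(k,g-jk)\,dk .$$
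*Then, for $0\le h\le2$,*
$$\int_{\mathbb R}\|\bar f(g+h)-\bar f(g)\|^2\,dg\le\frac{30}N\|f\|_{L^2}^2 .$$

*Proof* By expanding in an orthonormal basis, we may assume that $f$ is scalar. Let $\hat f$ be its Fourier transform in the second variable, and let $\Delta(s)=\frac1N\sum_{j=0}^{N-1}e^{-ijs}$. The transform of $\bar f$ is $\int_0^1\hat f(k,\xi)\Delta(k\xi)\,dk$.

The integral of $|\Delta|^2$ over a period is $2\pi/N$. Hence, for $\xi\ne0$,
$$\int_0^1|\Delta(k\xi)|^2\,dk\le\frac1N\Big(1+\frac{2\pi}{|\xi|}\Big).$$
Moreover, $|e^{ih\xi}-1|^2\le\min\{4,4|\xi|\}$. The product of these two bounds is at most $(4+8\pi)/N<30/N$. The Cauchy–Schwarz inequality in $k$ and Plancherel's theorem finish the proof. □

## 3 Main result

**Theorem 3.1** *Let $K$ be a closed convex subset of a real Hilbert space, with more than one point. Let $\mathcal S=\{T(t):t\ge0\}$ be a Lipschitz semigroup on $K$, and let $\sigma\in\mathbb R$. The following are equivalent:*

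(a) $\displaystyle\limsup_{t\downarrow0}\frac{W(T(t))-1}t\le\sigma$;

(b) $\|T(t)x-T(t)y\|\le e^{\sigma t}\|x-y\|$ *for all $x,y\in K$ and $t\ge0$.*

*In particular, if $T(t)$ is a pseudocontraction for all sufficiently small $t$, then every $T(t)$ is nonexpansive.*

*Proof* That (b) implies (a) follows from the Cauchy–Schwarz inequality. We prove the converse in three steps.

**Step 1.** We show that there are $R_0\ge1$ and $\eta\in(0,1)$, depending only on $L$, with the following property. If $\tau$ is admissible, $x\in K$, $\rho>0$ and $\omega_\tau(x)\le\rho$, then some $y\in K$ satisfies
$$\|y-x\|\le R_0\rho,\qquad\omega_{\eta\tau}(y)\le\rho/2.\tag{3.1}$$

Let $\varepsilon=1/(116L^5)$, and take $R$, $N$, $\eta_0$ from Lemma 2.5. Put $R_0=R$ and $\eta=\eta_0/(3N+2)$. Rescaling the norm and the time variable, we may assume that $\rho=1$ and $\eta\tau=1$. Then $\eta_0\tau=3N+2$, and $\zeta_g\le\varepsilon^2$ for $0<g\le3N+2$.

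Let $Q=(0,1]\times(0,2N+2]$. For each $(k,l)\in Q$, Lemma 2.5 and (2.2) provide $p\in K$ with
$$\|p-x\|\le R/D,\qquad\|A_{l+jk}\,p\|<2L\varepsilon\quad(0\le j<N).\tag{3.2}$$
By (S2), the same $p$ satisfies (3.2) in a neighborhood of $(k,l)$. Countably many such neighborhoods cover $Q$. We may therefore choose $p=p(k,l)$ to be a countably valued Borel function satisfying (3.2) throughout $Q$.

Put $u(k,l)=m(p(k,l))$. By (2.3) and Lemma 2.2(ii),
$$\|u(k,l)-x\|\le R/2,\qquad G_{l+jk}(u(k,l))\le3L^4\varepsilon^2\quad(0\le j<N).\tag{3.3}$$
For $g\in[N,2N+2]$, define
$$P(g)=\frac1N\sum_{j=0}^{N-1}\int_0^1u(k,g-jk)\,dk\in K .$$
All the pairs $(k,g-jk)$ with $0<k\le1$ lie in $Q$. By (3.3) and Jensen's inequality, $\|P(g)-x\|\le R/2$ and $G_g(P(g))\le3L^4\varepsilon^2$. Lemma 2.2(iii), with $r=\varepsilon$, gives a point within $\varepsilon$ of $P(g)$ at which $A_g$ has norm at most $3L^4\varepsilon$. Hence
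$$\|A_gP(g)\|\le5L^4\varepsilon,\qquad g\in[N,2N+2].\tag{3.4}$$

So far the approximate fixed point $P(g)$ depends on $g$. To remove this dependence, apply Lemma 2.6 to the function $f$ that equals $u-x$ on $Q$ and vanishes elsewhere. We have $\|f\|_{L^2}^2\le NR^2$, and $\bar f=P-x$ on $[N,2N+2]$. Thus
$$\int_N^{2N}\int_0^2\|P(g+h)-P(g)\|^2\,dh\,dg\le60R^2 .$$
Since $N\ge R^2/\varepsilon^2$, there is $g_0\in[N,2N]$ such that $y=P(g_0)$ satisfies
$$\int_0^2\|P(g_0+h)-y\|^2\,dh\le60\varepsilon^2 .$$
By Chebyshev's inequality, the set
$$Z=\{g\in[g_0,g_0+2]:\|P(g)-y\|\le12\varepsilon\}$$
has measure greater than $3/2$. By (3.4), $\|A_gy\|\le29L^4\varepsilon$ for every $g\in Z$.

Let $s\in[0,1]$. The sets $Z$ and $Z-s$ lie in an interval of length $3$, so they intersect. Choose $g$ with $g,g+s\in Z$. Then
$$\|y-T(s)y\|\le\|y-T(g+s)y\|+\|T(s)T(g)y-T(s)y\|\le58L^5\varepsilon=\tfrac12 .$$
This proves (3.1).

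**Step 2.** We show that there is $C$, depending only on $L$, with the following property. If $\tau$ is admissible, $0<t\le\tau$ and $x\in K$, then some $y\in K$ satisfies
$$\|y-x\|\le C\omega_\tau(x),\qquad\|y-T(t)y\|\le C\,\frac t\tau\,\omega_\tau(x).\tag{3.5}$$

If $\omega_\tau(x)=0$, take $y=x$. Otherwise rescale so that $\omega_\tau(x)=1$. Repeated use of (3.1) gives points $x_0=x,x_1,x_2,\dots$ with
$$\|x_{i+1}-x_i\|\le2^{-i}R_0,\qquad\omega_{\eta^i\tau}(x_i)\le2^{-i}.$$
Define $\gamma>0$ by $\eta^\gamma=1/2$, and choose $i\ge0$ with $\eta^{i+1}<t/\tau\le\eta^i$. Then $z_0=x_i$ satisfies
$$\|z_0-x\|\le2R_0,\qquad\|A_tz_0\|\le2(t/\tau)^\gamma .$$

Let $n\ge1$ be the least integer with $2^n\gamma\ge1$. Apply Lemma 2.3 $n$ times, with the original $x$ and $\tau$, with $h=t$, and with $R=2R_0D^n$. We obtain $z_1,\dots,z_n$ such that
$$\|z_j-x\|\le2R_0D^j,\qquad\|A_tz_{j}\|\le\tfrac12\|A_tz_{j-1}\|^2+14L^2R^2\,\frac t\tau .$$
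By induction, $\|A_tz_j\|\le C_j(t/\tau)^{\min\{2^j\gamma,1\}}$, where $C_j$ depends only on $L$. Since $n$ also depends only on $L$, the point $y=z_n$ satisfies (3.5).

**Step 3.** Assume (a), and let $\sigma'>\sigma$. Choose $\tau_1>0$ with $2|\sigma'|\tau_1\le1$ such that, for $0\le h\le\tau_1$, the mapping $T(h)$ is $L$-Lipschitz and $W(T(h))\le1+\sigma'h$. Every $\tau\in(0,\tau_1]$ is then admissible.

Fix $x,x'\in K$ and $s,\tau\in(0,\tau_1]$, and put $\rho=\omega_\tau(x)+\omega_\tau(x')$. Let $n$ be so large that $t=s/n\le\tau$. By (3.5), there are $y,y'\in K$ with
$$\|y-x\|+\|y'-x'\|\le C\rho,\qquad\|A_ty\|+\|A_ty'\|\le C\rho t/\tau .$$
Put $d_i=T(it)y-T(it)y'$ and $b_i=A_tT(it)y-A_tT(it)y'$, so that $d_{i+1}=d_i-b_i$. For $0\le i<n$, we have $\langle b_i,d_i\rangle\ge-\sigma't\|d_i\|^2$, and $\|b_i\|\le LC\rho t/\tau$ by (2.2). Therefore
$$\|d_{i+1}\|^2\le e^{2\sigma't}\|d_i\|^2+(LC\rho t/\tau)^2 .$$
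Iterating, and using $e^{2|\sigma'|s}\le3$, we get
$$\|d_n\|^2\le e^{2\sigma's}\|y-y'\|^2+\frac3n\Big(\frac{LC\rho s}\tau\Big)^2 .$$
It follows that
$$\|T(s)x-T(s)x'\|\le e^{\sigma's}\big(\|x-x'\|+C\rho\big)+LC\rho+\sqrt{\frac3n}\,\frac{LC\rho s}\tau .$$
First let $n\to\infty$. Then let $\tau\downarrow0$, so that $\rho\to0$ by (S2). This shows that $T(s)$ is $e^{\sigma's}$-Lipschitz for $s\le\tau_1$, and hence for all $s$ by (S1). Letting $\sigma'\downarrow\sigma$ gives (b). □

We can now answer the question of Section 1. For a maximal monotone operator $M$, write $J^M_\lambda=(I+\lambda M)^{-1}$.

**Corollary 3.2** *Let $\mathcal S$ be a family of self-mappings of $K$ satisfying* (S1) *and* (S2). *The following are equivalent:*

(a) *every $T(t)$ is nonexpansive;*

(b) *for some $\kappa\in[0,1)$, the mapping $T(t)$ is a κ-strict pseudocontraction for all sufficiently small $t$;*

(c) (S3) *holds, and $T(t)$ is a pseudocontraction for all sufficiently small $t$;*

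(d) *there is a maximal monotone operator $M$, whose domain has closure $K$, such that $T(t)x=\lim_{n\to\infty}(J^M_{t/n})^nx$ for all $x\in K$ and $t>0$.*

*In this case $F(\mathcal S)=M^{-1}(0)$.*

*Proof* The implications (a)⇒(b)⇒(c) were noted in Section 1, and (c)⇒(a) is Theorem 3.1. The equivalence of (a) and (d), together with the description of $F(\mathcal S)$, is the classical generation theorem [7, 14]; see [2, Chapters III and IV]. □

**Corollary 3.3** *Let a connected Lie group act on $K$, with continuous orbit maps, by pseudocontractions having a common Lipschitz constant. Then it acts by isometries.*

*Proof* By Theorem 3.1, every one-parameter subgroup acts by nonexpansive mappings. These subgroups generate the group, so every element and its inverse are nonexpansive. □

Convergence theorems for strongly continuous nonexpansive semigroups in Hilbert space now apply to Lipschitz semigroups of pseudocontractions without any change in the algorithm. We record this for the method of [6].

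**Corollary 3.4** *Let $\mathcal S$ be a Lipschitz semigroup of pseudocontractions on $H$, let $M$ be maximal monotone, and let $T:H\to H$ be a κ-strict pseudocontraction. Suppose that $F=F(\mathcal S)\cap M^{-1}(0)\cap F(T)\ne\emptyset$. Let $f$ be an α-contraction of $H$, and let $A$ be a bounded self-adjoint operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$. Let $0<\beta<1$, $\gamma>0$ and $\gamma\alpha<\bar\gamma$. Assume that*

- $\alpha_n\in(0,1)$, $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;
- $\kappa<\inf\delta_n\le\sup\delta_n<1$ *and* $\delta_{n+1}-\delta_n\to0$;
- $\inf\lambda_n>0$ *and* $\lambda_{n+1}-\lambda_n\to0$;
- $0<t_n\uparrow\infty$ *and* $t_n/t_{n+1}\to1$.

*Then, for any $x_1\in H$, the sequence defined by*
$$\begin{cases}y_n=J^M_{\lambda_n}\big(\delta_nx_n+(1-\delta_n)Tx_n\big),\\[2pt]
x_{n+1}=\alpha_n\gamma f(x_n)+\beta x_n+\big((1-\beta)I-\alpha_nA\big)\dfrac1{t_n}\displaystyle\int_0^{t_n}T(s)y_n\,ds\end{cases}$$
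*converges strongly to a point $p\in F$ with $\langle(\gamma f-A)p,q-p\rangle\le0$ for all $q\in F$.*

*Proof* For nonexpansive $\mathcal S$ this is [6, Corollary 3.5]. By Theorem 3.1, $\mathcal S$ is nonexpansive. □

We close with three examples, which show that the implication (b)⇒(a) of Corollary 3.2 needs convexity, autonomy and continuous time. In the first two, $\kappa\in(0,1)$ is arbitrary.

**Example 3.5** (A nonconvex domain) Let $\ell=(1+\kappa)/(1-\kappa)$. Put $\phi(s)=s$ for $s\le0$ and $\phi(s)=\ell s$ for $s\ge0$. The indicator functions $u(s)=\mathbf 1_{(-1,\phi(s)]}$, $s\ge-1$, form a closed curve in $L^2(\mathbb R)$, closed being meant topologically. On this set, $T(t)u(s)=u(s+t)$ satisfies (S1) and (S2).

For $-1\le a<b$, let $X=\phi((a,b])$ and $Y=\phi((a+t,b+t])$. For the pair $u(a),u(b)$, inequality (1.1) reads
$$|Y|\le|X|+\kappa|X\triangle Y|,$$
which is equivalent to $|Y\setminus X|\le\ell\,|X\setminus Y|$. This holds because the two differences are images under $\phi$ of intervals of equal length. So every $T(t)$ is a κ-strict pseudocontraction. For $t>0$, however, the choice $a=-\min\{t,1\}$, $b=0$ gives $|Y|=\ell|X|$. Hence $T(t)$ is not nonexpansive.

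**Example 3.6** (A linear evolution family) Let $H=\mathbb R\oplus L^2(0,\infty)$. For $0\le s\le t$, put $\psi_{s,t}(r)=\sqrt{1+\kappa}\,e^{-(r-s)/2}\mathbf 1_{(s,t]}(r)$ and
$$U(t,s)(a,f)=\big(e^{-(t-s)/2}a,\ f-f_0+a\psi_{s,t}\big),\qquad\text{where } f_0=f\mathbf 1_{(s,t]}.$$
This family is strongly continuous, with $U(s,s)=I$ and $U(t,r)U(r,s)=U(t,s)$ for $s\le r\le t$. Since $\|\psi_{s,t}\|^2=(1+\kappa)(1-e^{-(t-s)})$, we have, for $x=(a,f)$,
$$\|U(t,s)x\|^2-\|x\|^2=\frac\kappa{1+\kappa}\|a\psi_{s,t}\|^2-\|f_0\|^2\le\kappa\|f_0-a\psi_{s,t}\|^2\le\kappa\|x-U(t,s)x\|^2 .$$
Thus every $U(t,s)$ is a κ-strict pseudocontraction on the whole space. Taking $x=(1,0)$ shows that $\|U(t,s)\|>1$ whenever $t>s$.

**Example 3.7** (Discrete time) On $\mathbb R$, let $Tx=-2x$ for $x\ge0$ and $Tx=-x/2$ for $x\le0$. Then $T^2=I$. Each difference quotient $d$ of $T$ lies in $[-2,-\frac12]$, and so satisfies $d^2\le1+\frac13(1-d)^2$. Hence all powers of $T$ are $\frac13$-strict pseudocontractions, although $T$ is not nonexpansive.

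**Remark 3.8** The proof of Theorem 3.1 uses both the inner product and (S3). We do not know whether the theorem extends to uniformly smooth Banach spaces, or to semigroups of merely continuous pseudocontractions.
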